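\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tO}{\tilde O}
\newcommand{\filter}{\textsc{filter}}
\newcommand{\pca}{\textsc{pca}}
\newcommand{\block}{\textsc{block}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Spectral Filtering\\With and Without Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frostig, Musco, Musco and Sidford showed that projection onto the top principal components of a matrix does not require principal component analysis (PCA). We determine how far this phenomenon extends. For \emph{every} analytic spectral filter $f$, we prove that computing $f(A^\T A)y$ to high precision for one vector $y$ is equivalent to PCA with $\rho$ components, where $\rho$ is the degree needed to approximate $f$ by a \emph{rational} function. The equivalence concerns running time and allows algorithms full access to $A$. It holds up to logarithmic factors, a polynomial change in precision, and an additive term that is independent of the number of rows.

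Filters of polylogarithmic rational degree can therefore be applied in input-sparsity time. A filter of polynomial rational degree can be applied that quickly only if complete PCA can. For example, one projection onto a union of $O(n)$ spectral bands of a matrix with $\tO(n^2)$ nonzeros multiplies two arbitrary $n\times n$ matrices. We also show that rational degree determines how many ridge regressions, with complex parameters, an adaptive randomized algorithm needs.

Our main tools are a reduction that passes many vectors through a single application of $f$, and a stable form of the classical relation between Loewner matrices and rational functions, valid on any union of intervals.
\end{abstract}

\section{Introduction}

Many procedures in data analysis rescale each principal component of a data matrix $A\in\R^{n\times d}$ by a function of its variance. They compute $f(A^\T A)y$ for a vector $y$ and a \emph{spectral filter} $f$. The direct method begins with principal component analysis (PCA). Frostig, Musco, Musco and Sidford \cite{FMMS} showed that when $f$ is a step function, PCA can be replaced by a number of ridge regressions that does not depend on how many components lie above the step. This raises a general question:

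\begin{quote}
\emph{Which spectral filters can be applied without principal component analysis, and how much of it do the others require?}
\end{quote}

We answer this question for tall data matrices in the high-precision regime. Each filter is worth a definite number of principal components, and that number is its rational approximation degree. An algorithm for that many components applies the filter. Conversely, \emph{any} algorithm that applies the filter to one vector can be used to compute that many components, in about the same time.

\subsection{Motivation: spectral filters}

We scale $A$ so that $\norm{A}_2\le 1$ and write $C=A^\T A$. Like \cite{FMMS}, we allow a promise that the eigenvalues of $C$ avoid the jumps of $f$.

\begin{definition}[Filter]\label{def:filter}
Let $0<\gamma\le 1/4$. A \emph{filter of resolution $\gamma$} consists of a nonempty finite union $X\subseteq[0,1]$ of closed intervals, each of length at least $\gamma$, and a function $f$. The function is holomorphic on a neighborhood of $\Omega=\{z\in\C:\operatorname{dist}(z,X)\le\gamma\}$, real on $\Omega\cap\R$, and bounded by $1$ on $\Omega$.
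\end{definition}

Principal component projection at threshold $\lambda$ has $X=[0,\lambda-2\gamma]\cup[\lambda+2\gamma,1]$, with $f=0$ near the first interval and $f=1$ near the second. (Our $\gamma$ is an absolute gap, while that of \cite{FMMS} is relative to $\lambda$.) Principal component regression (PCR) replaces the value $1$ by $\lambda/x$. Low-variance components can be useful predictors \cite{Jolliffe}, so one may also wish to keep several separate bands of the spectrum. After division by a constant, the definition further covers ridge regression, diffusion $e^{-tx}$, oscillation $\cos(tx)$, and every polynomial of degree $D$ bounded by $1$ on $[0,1]$, the last with $\gamma=1/(4D^2)$.

\subsection{A first answer: polynomial degree}

If $C$ can be accessed only by multiplying it with vectors, the cost of a filter is governed by its polynomial approximation degree \cite{DEM}. For a step at $1/2$ this degree is $\tilde\Theta(1/\gamma)$, as it is for $\cos(x/\gamma)$.

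Polynomial degree does not govern running time, however. Jin and Sidford \cite{JS} apply the step in time $\tO(\nnz(A)+\poly(d/\gamma))$ by sampling rows of $A$. Lower bounds on matrix-vector products say nothing about such algorithms. They leave open whether sampling, sketching or an unknown technique could do the same for every filter.

\subsection{Main result: from rational degree to running time}

Let $X^+=X+[-\gamma/2,\gamma/2]$. The \emph{rational degree} of a filter at accuracy $\delta$ is
\[
\rho_f(\delta)=\min\Big\{\deg r:\ r\text{ a real rational function},\ \sup_{x\in X^+}|f(x)-r(x)|\le\delta\Big\},
\]
where $\deg r$ is the larger of the degrees of the numerator and the denominator. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $C$, and let $P_k$ project onto the top $k$ eigenvectors. We compare two problems.
\begin{description}
\item[$\filter(f,\epsilon)$:] Given $A$ with all $\lambda_i\in X$, and $y\in\R^d$, return $x$ with $\norm{x-f(C)y}_2\le\epsilon\norm{y}_2$.
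\item[$\pca(k,\epsilon)$:] Given $A$ with $k<d$ and $\lambda_k-\lambda_{k+1}\ge\gamma$, return $Q\in\R^{d\times k}$ with $\norm{QQ^\T-P_k}_2\le\epsilon$.
\end{description}

\begin{theorem}[Filtering is equivalent to PCA]\label{thm:main}
There is an absolute constant $c$ with the following property. Let $f$ be a filter of resolution $\gamma$, let $1\le k\le d$ and $0<\epsilon\le1/2$, and put $\epsilon'=(\epsilon\gamma/d)^c$.
\begin{enumerate}
\item If $k\ge\min\{d,\rho_f(\epsilon')\}$, then $\filter(f,\epsilon)$ can be solved with $\tO(1)$ calls to $\pca(k,\epsilon')$.
\item If $k\le\rho_f(\epsilon)$, then $\pca(k,\epsilon)$ can be solved with $\tO(1)$ calls to $\filter(f,\epsilon')$.
\end{enumerate}
Each call is on a matrix with $O(\nnz(A)+dk\log 2k)$ nonzeros and $O(dk)$ columns. Both reductions succeed with high probability and use $\tO(\nnz(A)+d^3/\gamma^2)$ further operations.
\end{theorem}

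Projection above one threshold is thus worth only polylogarithmically many components, however many it keeps. Projection onto $m$ separate bands is worth $\tilde\Theta(m)$ components. Some requirement of high precision is necessary, since a row sample applies every filter in time $\tO(\nnz(A)+\poly(d/(\gamma\epsilon)))$.

Say that an algorithm runs in \emph{input-sparsity time} if it uses $\tO(\nnz(A)+\poly(d/\gamma))$ operations, with only polylogarithmic dependence on $1/\epsilon$.

\begin{corollary}[Which filters avoid PCA]\label{cor:dichotomy}
Consider a family of filters $f_\gamma$, one for each small resolution $\gamma$.
\begin{enumerate}
\item If $\rho_{f_\gamma}(\delta)\le\log^{O(1)}(1/(\gamma\delta))$, the family can be applied in input-sparsity time.
\item If $\rho_{f_\gamma}(\gamma^a)\ge\gamma^{-b}$ for constants $a,b>0$, the family can be applied in input-sparsity time if and only if PCA with an arbitrary number of components can be performed in input-sparsity time.
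\end{enumerate}
\end{corollary}

The reduction behind part 2 of Theorem~\ref{thm:main} has a core that runs in nearly linear time for matrices of every shape (Theorem~\ref{thm:hard}). It gives the following.

\begin{corollary}[One vector multiplies two matrices]\label{cor:mm}
Suppose $\rho_f(\delta)\ge 2n$ and $\delta,\gamma\ge n^{-O(1)}$. The exact product of two $n\times n$ matrices with $O(\log n)$-bit integer entries can be computed with $\tO(n^2)$ operations and one call to $\filter(f,n^{-O(1)})$ on a matrix with $O(n^2\log n)$ nonzeros.
\end{corollary}

A nearly linear time, high-precision algorithm for projection onto many bands, for $\cos(tC)y$, or for the $t$-th Chebyshev iterate would therefore multiply matrices in nearly quadratic time. For comparison, the best bound we know on the matrix multiplication exponent is $9/4$ \cite{OpenAI}.

The same reduction gives an unconditional lower bound. A \emph{shifted solve} returns $(C-zI)^{-1}v$ for a chosen $v\in\C^d$ and a chosen $z\in\C$ outside the spectrum. This is ridge regression with a complex parameter. We also count a product $Cv$ as a shifted solve.

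\begin{theorem}[Number of shifted solves]\label{thm:solves}
Let $0<\delta\le1/2$. For every filter, $\rho_f(\delta)$ shifted solves suffice for $\filter(f,\delta)$. For an absolute constant $c$, any adaptive randomized algorithm that sees $C$ only through shifted solves, and solves $\filter(f,(\delta\gamma)^c)$ with probability at least $2/3$ on every input, makes at least $\rho_f(\delta)/8$ solves in the worst case.
\end{theorem}

\subsection{Related work}

The number of ridge regressions in \cite{FMMS} is quadratic in the inverse gap. It was made linear in \cite{AL,MMS}. Jin and Sidford \cite{JS} combined Zolotarev's rational approximation with a stochastic solver, and theirs is the closest earlier work. Part 1 of Theorem~\ref{thm:main} follows their plan, with a sampled preconditioner in the manner of \cite{RT}. What is new in that part is the treatment of arbitrary filters, whose best approximants may have poles very near the spectrum. Sketching methods for PCR appear in \cite{MA}.

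Our main contribution is the converse. The general lower bounds of Derezi\'nski, Epperly and Meyer \cite{DEM} count matrix-vector products. For unrestricted algorithms, \cite{MNSUW} reduces triangle detection to accurate \emph{traces} of particular matrix functions, and \cite{PS} reduces it to finding a directed walk of prescribed length, using paths to separate many computations in time. Our auxiliary coordinates play a similar role but separate computations by frequency. We know of no earlier characterization of the running time of $f(C)y$ for general $f$.

Divided differences describe the derivative of a matrix function by the Daleckii--Krein formula \cite{Bhatia}. Rational approximation is used to compress perturbations of matrix functions in \cite{BCKS}; we need the opposite implication. Its exact form, that low rank of Loewner matrices forces rationality, is classical \cite{AA} and underlies the AAA algorithm \cite{AAA}. On the circle a stable form comes from Adamjan--Arov--Krein theory \cite{AAK}. Lemma~\ref{lem:kronecker} gives an elementary stable form on unions of intervals, using the maximal-volume principle of \cite{GT}.

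\subsection{Paper layout}
\begin{description}
\item Section~\ref{sec:prelims}: The model and basic tools, including the equivalence of PCA and block products.
\item Section~\ref{sec:hard}: Using a filter to compute block products, and the resulting lower bounds.
\item Section~\ref{sec:easy}: Using block products to apply a filter, and the proof of Theorem~\ref{thm:main}.
\item Section~\ref{sec:approx}: The two approximation lemmas on which these reductions rest.
\item Section~\ref{sec:examples}: Examples and limitations.
\end{description}

\section{Preliminaries}\label{sec:prelims}

\paragraph{Model of computation.}
We count real arithmetic operations, square roots and comparisons. Numbers that depend only on the filter and the parameters, such as the coefficients of an approximant, are precomputed and not charged. The notation $\tO$ hides polylogarithmic factors in the dimensions, $1/\gamma$, the inverse accuracies and the inverse failure probability. The accuracies $\delta,\epsilon,\zeta$ lie in $(0,1/2]$. Subroutines are assumed not to fail; for randomized subroutines one takes a union bound over the calls.

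\paragraph{The Loewner kernel.}
Define $L(z,w)=(f(z)-f(w))/(z-w)$, with $L(z,z)=f'(z)$. A \emph{Loewner matrix} is a matrix $[L(x_i,y_j)]_{ij}$. The kernel is holomorphic in each variable, and
\begin{equation}\label{eq:Lbound}
|L(z,w)|\le 16/\gamma\qquad\text{if }\operatorname{dist}(z,X)\le7\gamma/8\text{ and }w\in\Omega.
\end{equation}
This is immediate for $|w-z|\ge\gamma/8$, and follows from the maximum principle inside that disc.

\paragraph{Perturbing a matrix function.}
Let $M,M_0$ be symmetric with spectra in $X$. If $Mu=xu$ and $M_0v=yv$, then $u^\T(f(M)-f(M_0))v=L(x,y)\,u^\T(M-M_0)v$. Summing squares over two eigenbases gives
\begin{equation}\label{eq:lip}
\norm{f(M)-f(M_0)}_F\le(16/\gamma)\norm{M-M_0}_F.
\end{equation}

\paragraph{Row sampling.}
Sample rows of $A$ with probabilities proportional to their squared norms. Since $\norm{A}_F^2\le d$, the matrix Bernstein inequality \cite{Tropp} shows that $\tO(d/\tau^2)$ rescaled rows estimate $C$ to within $\tau/2$ in operator norm, with high probability. Forming this estimate and diagonalizing it to within $\tau/2$ by Jacobi rotations gives a standard fact.

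\begin{lemma}[Sampled covariance]\label{lem:sample}
For $0<\tau<1$, in $\tO(\nnz(A)+d^3/\tau^2)$ operations one can compute an orthogonal $U$ and a diagonal $\Lambda$ such that, with high probability, $\hat C=U\Lambda U^\T$ satisfies $\norm{C-\hat C}_2\le\tau$.
\end{lemma}

\paragraph{Block products.}
Both reductions pass through one step of the block power method:
\begin{description}
\item[$\block(k,\zeta)$:] Given $A$ and $V\in\R^{d\times k}$, return $W$ with $\norm{W-CV}_F\le\zeta\norm{V}_F$.
\end{description}
A wide or complex block can be split into narrower real blocks, padded with zero columns, at no loss in relative accuracy. Appendix~\ref{app:pca} proves the next lemma by standard perturbation theory.

\begin{lemma}[PCA and block products]\label{lem:pca}
Let $1\le k\le d$.
\begin{enumerate}
\item $\block(k,\zeta)$ can be solved with $O(\nnz(A)+dk^2)$ operations and one call to $\pca(k,\zeta^2/64)$ on a matrix with $2d$ columns and at most $2\nnz(A)+dk$ nonzeros.
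\item $\pca(k,\epsilon)$ can be solved, with high probability, with $\tO(\nnz(A)+d^3/\gamma^2)$ operations and $O(\log(1/\epsilon))$ calls to $\block(k,\epsilon\gamma/(12\sqrt k))$ on $A$.
\end{enumerate}
\end{lemma}

\section{From filtering to principal component analysis}\label{sec:hard}

Let $D$ be a small diagonal matrix and let $u$ be a unit vector with equal entries. To first order in $\eta$, adding $\eta\,uu^\T\otimes C$ to $D\otimes I$ changes $f(D\otimes I)$ by a multiple of
\[
[L(D_{ii},D_{jj})]_{ij}\otimes C.
\]
Applying this Kronecker product to one long vector multiplies $C$ by as many independent vectors as the rank of the Loewner matrix. At the same time $uu^\T$ has rank one, so in a suitable basis the input contains only \emph{one} copy of $A$.

\subsection{Passing many vectors through one filter}

We need a Loewner matrix that can be inverted stably. The next lemma, proved in Section~\ref{sec:approx}, shows that a good rational approximation is the only obstruction.

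\begin{lemma}[Nodes]\label{lem:nodes}
Let $1\le k\le\lceil\rho_f(\delta)/2\rceil$. There are $\mu\ge(\delta\gamma)^{O(1)}$ and nodes $\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_k$ such that:
\begin{enumerate}
\item every real number within $\mu$ of a node lies in $X$;
\item $|\alpha_i-\beta_j|\ge\mu$ for all $i,j$;
\item the matrix $K=[L(\alpha_i,\beta_j)]_{ij}$ has $\sigma_{\min}(K)\ge\mu$.
\end{enumerate}
Moreover, every filter satisfies $\rho_f(\delta)=O(\gamma^{-1}\log(1/(\delta\gamma)))$. All implied constants are absolute.
\end{lemma}

Let $p$ be the power of two with $2k\le p<4k$. Let $D=\diag(\theta_1,\dots,\theta_p)$ list the $\alpha_i$, then the $\beta_j$, then copies of $\alpha_1$. Let $H$ be the $p\times p$ orthogonal matrix whose columns are the Haar basis. Its first column is $u=\mathbf 1/\sqrt p$, and each row has $1+\log_2p$ nonzeros. We view a vector in $\R^{pd}$ as $p$ blocks of length $d$.

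\begin{algorithm}[ht]
\caption{(\textsc{filter-block}) A block product from one filtered vector}\label{alg:hard}
{\bf input}: $A\in\R^{n\times d}$, $V\in\R^{d\times k}$, accuracy $\zeta$, and $\mu,K,D,H$ as above
\begin{algorithmic}
\STATE $\eta:=\zeta\gamma\mu^2/(64p\sqrt d)$,\quad $\epsilon_0:=\zeta\eta\mu/(2p)$
\STATE $B:=\begin{pmatrix}(D^{1/2}H)\otimes I_d\\ \sqrt\eta\,e_1^\T\otimes A\end{pmatrix}$
\STATE $z:=$ the vector with the columns of $V$ in blocks $k+1,\dots,2k$ and zeros elsewhere
\STATE $x:=$ the output of $\filter(f,\epsilon_0)$ on $B$ and $(H^\T\otimes I_d)z$
\STATE $w:=$ the first $k$ blocks of $(H\otimes I_d)x$
\STATE \textbf{return} the matrix $W$ whose columns are the blocks of $(p/\eta)(K^{-1}\otimes I_d)w$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:hard}
Let $1\le k\le\min\{d,\lceil\rho_f(\delta)/2\rceil\}$. Algorithm~\ref{alg:hard} solves $\block(k,\zeta)$. It makes one call to $\filter(f,\epsilon_0)$, with $\epsilon_0\ge(\delta\gamma\zeta/d)^{O(1)}$, on a matrix with $\nnz(A)+O(dk\log2k)$ nonzeros and fewer than $4dk$ columns. It uses $O(\nnz(A))+\tO(dk)$ other operations.
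\end{theorem}

\begin{proof}
Put $M_0=D\otimes I_d$, $E=uu^\T\otimes C$ and $M=M_0+\eta E$. Since $He_1=u$,
\[
B^\T B=(H\otimes I_d)^\T M(H\otimes I_d).
\]
We have $\norm{E}_2\le1$ and $\eta\le\mu/2$. Each eigenvalue of $M$ is therefore within $\mu/2$ of a node and lies in $X$. In particular $\norm{B}_2\le1$, and the call is valid.

Let $F=f(M)$ and $F_0=f(M_0)$. As $\norm{E}_F\le\sqrt d$, \eqref{eq:lip} gives $\norm{F-F_0}_F\le16\eta\sqrt d/\gamma$. Because $F$ commutes with $M$,
\[
M_0F-FM_0=\eta(FE-EF)=\eta(F_0E-EF_0)+\Delta,\qquad \norm{\Delta}_F\le32\eta^2\sqrt d/\gamma.
\]
Block $(i,j)$ of this identity reads
\[
(\theta_i-\theta_j)F_{ij}=\frac\eta p\big(f(\theta_i)-f(\theta_j)\big)C+\Delta_{ij}.
\]
Let $F_{\alpha\beta}$ consist of block rows $1,\dots,k$ and block columns $k+1,\dots,2k$ of $F$. For these blocks $|\theta_i-\theta_j|\ge\mu$, so
\[
\Big\|F_{\alpha\beta}-\frac\eta p\,K\otimes C\Big\|_F\le\frac{32\eta^2\sqrt d}{\gamma\mu}.
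\]
Let $v$ stack the columns of $V$. The guarantee of the call gives $\norm{w-F_{\alpha\beta}v}_2\le\epsilon_0\norm{V}_F$, and $(K^{-1}\otimes I_d)(K\otimes C)v$ stacks the columns of $CV$. Hence
\[
\norm{W-CV}_F\le\frac p{\eta\mu}\Big(\frac{32\eta^2\sqrt d}{\gamma\mu}+\epsilon_0\Big)\norm{V}_F=\zeta\norm{V}_F.
\]

It remains to bound the cost of the last line. With $D_\alpha=\diag(\alpha_i)$ and $D_\beta=\diag(\beta_j)$, the matrix $D_\alpha K-KD_\beta=[f(\alpha_i)-f(\beta_j)]_{ij}$ has rank at most two. Multiplying on both sides by $K^{-1}$ shows the same for $K^{-1}D_\alpha-D_\beta K^{-1}$. Thus $K^{-1}$ is a sum of two diagonal rescalings of the Cauchy matrix $[1/(\alpha_i-\beta_j)]_{ji}$, with precomputed scalings. A $k\times k$ Cauchy matrix can be applied to a vector in $O(k\log^2 2k)$ operations \cite{Gerasoulis}, and we need $2d$ such products.
\end{proof}

The reduction does not rely on long numbers. The spectrum of $B^\T B$ is at distance at least $\mu/2$ from $\R\setminus X$. By \eqref{eq:lip}, rounding the inputs of the call to $O(\log(nd/(\delta\gamma\zeta)))$ bits preserves the promise and changes the answer by at most $\epsilon_0\norm{V}_F$.

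\begin{proof}[Proof of Corollary~\ref{cor:mm}]
To multiply $S_1$ by $S_2$, take $A=s^{-1}(I\ \ S_1)$, with $s=n^{O(1)}$ large enough that $\norm{A}_2\le1$, and take $V=\binom{0}{S_2}$. The upper half of $CV$ is $s^{-2}S_1S_2$. Apply Theorem~\ref{thm:hard} with $d=2n$, $k=n$ and a sufficiently small $\zeta=n^{-O(1)}$. Then rescale and round to the nearest integers.
\end{proof}

\subsection{Counting shifted solves}

\begin{proof}[Proof of Theorem~\ref{thm:solves}]
Over $\C$, a rational function of degree $\rho$ is a constant times a product of at most $\rho$ rational functions of degree one. Each factor costs one shifted solve. This proves the upper bound.

For the lower bound we may assume $\rho_f(\delta)\ge1$. Put $k=\lceil\rho_f(\delta)/2\rceil$ and $d=100k$. Let $A=C$ be a uniformly random orthogonal projector of rank $d/2$, and let $V$ consist of the first $k$ coordinate vectors. Run Algorithm~\ref{alg:hard} with $\zeta=1/(4\sqrt k)$. By the last assertion of Lemma~\ref{lem:nodes}, $\epsilon_0\ge(\delta\gamma)^c$ for an absolute $c$. A successful call gives $\norm{W-CV}_F\le1/4$.

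Since $C$ is a projector, $M=D\otimes(I-C)+(D+\eta uu^\T)\otimes C$. For $z$ outside the spectrum of $M$,
\[
(M-zI)^{-1}=(D-zI)^{-1}\otimes I+\big[(D+\eta uu^\T-zI)^{-1}-(D-zI)^{-1}\big]\otimes C.
\]
The bracket has rank one. A shifted solve with $B^\T B$, including a plain product, can therefore be simulated by two products of $C$ with real vectors. Suppose the algorithm always makes fewer than $k/4$ solves, and fix its randomness. Then the simulation makes fewer than $k/2$ products with $C$.

We finish with a standard invariance argument (compare \cite{BHSW}). The queried vectors and their images span a $C$-invariant space $\mathcal S$ of dimension less than $k$. Conditional on the transcript, the restriction of $C$ to $\mathcal S^\perp$ is a uniformly random projector of known rank $r'\in[49k,50k]$ in dimension $d'\in[99k,100k]$. Indeed, this holds initially. A new query $a$ may be taken orthogonal to the current space, and conditioning on $Ca$ preserves invariance under the orthogonal maps that also fix $a$ and $Ca$.

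Using the transcript, choose a unit vector $v\in\operatorname{range}(V)\cap\mathcal S^\perp$. A successful output determines $Cv$ to within $1/4$. Write $Cv=\xi v+v'$ with $v'\perp v$, so that $\norm{v'}_2^2=\xi(1-\xi)$. The variable $\xi$ has the $\mathrm{Beta}(r'/2,(d'-r')/2)$ law, with mean in $[0.49,0.51]$ and variance at most $1/200$. By Chebyshev's inequality, $\norm{v'}_2>1/4$ with probability at least $0.96$. Conjugating $C$ by $I-2vv^\T$ preserves its conditional law and replaces $v'$ by $-v'$. When $\norm{v'}_2>1/4$, no estimate is within $1/4$ of both outcomes. The success probability is therefore at most $1/2+0.04<2/3$. So at least $k/4\ge\rho_f(\delta)/8$ solves are needed.
\end{proof}

\section{From principal component analysis to filtering}\label{sec:easy}

A rational approximant of degree $\rho$ suggests solving $\rho$ shifted systems at once, each preconditioned by $\hat C$. One block product would then advance all of them. There are two obstacles. The poles may be so near the spectrum that no small sample is a good preconditioner. Also, the partial fraction coefficients may be huge, which amplifies the errors of the block products.

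\subsection{Stable evaluation of a rational approximation}

The next lemma, also proved in Section~\ref{sec:approx}, removes both obstacles at logarithmic cost. Put
\[
m=\lceil2\log_2(1/\delta)\rceil,\qquad \ell=1+\ln m,\qquad \tau=\gamma/(32m^2).
\]

\begin{lemma}[Stable form]\label{lem:stable}
There are $q\le\rho_f(\delta)+1$, a lower triangular $T\in\C^{q\times q}$, vectors $a,b\in\C^q$ with $\norm{a}_2\le1/\delta$, heights $s_1,\dots,s_m\ge\tau$, and real weights $w_j$ with $\sum_j|w_j|\le\ell$, such that the following hold for $R(z)=(zI-T)^{-1}$.
\begin{enumerate}
\item For all $x\in\R$ and $s>0$, $\norm{R(x+is)}_2\le1/s$ and $\norm{R(x+is)b}_2\le1/\sqrt{2s}$.
\item For all $x\in X$, $\big|f(x)-2\re\sum_{j=1}^mw_j\,a^\T R(x+is_j)b\big|\le10\ell\delta$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[ht]
\caption{(\textsc{block-filter}) A filtered vector from block products}\label{alg:easy}
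{\bf input}: $A\in\R^{n\times d}$, $y\in\R^d$, accuracy $\delta$, and the data of Lemma~\ref{lem:stable}
\begin{algorithmic}
\STATE $\zeta:=\delta^2\tau^2$,\quad $J:=\lceil\log_2(1/(\delta^2\tau))\rceil$
\STATE $\hat C:=$ the matrix of Lemma~\ref{lem:sample} with accuracy $\tau/4$
\FOR{$j=1,\dots,m$}
\STATE $Z_j:=0\in\C^{d\times q}$
\FOR{$t=1,\dots,J$}
\STATE $W:=$ an approximation of $CZ_j$ with Frobenius error at most $\zeta\norm{Z_j}_F$
\STATE $Z_j:=$ the solution $Z$ of $\hat CZ+Z(is_jI-T)^\T=yb^\T+\hat CZ_j-W$
\ENDFOR
\ENDFOR
\STATE \textbf{return} $2\re\sum_jw_jZ_ja$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:easy}
With high probability, Algorithm~\ref{alg:easy} returns $f(C)y$ to within $11\ell\delta\norm{y}_2$. It makes $mJ=\tO(1)$ calls to $\block(2\rho_f(\delta)+2,\zeta)$ on $A$ and uses $\tO(\nnz(A)+d^3/\gamma^2)$ other operations.
\end{theorem}

\begin{proof}
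Fix $j$ and let $Z^*_j$ solve $CZ+Z(is_jI-T)^\T=yb^\T$. In an eigenbasis of $C$, the row of $Z_j^*$ for an eigenvalue $x$ is $(R(x+is_j)b)^\T$ times the corresponding coordinate of $y$. Lemma~\ref{lem:stable} therefore gives
\[
\norm{Z_j^*}_F\le\frac{\norm{y}_2}{\sqrt{2\tau}},\qquad
\Big\|f(C)y-2\re\sum_jw_jZ_j^*a\Big\|_2\le10\ell\delta\norm{y}_2.
\]
Likewise, in an eigenbasis of $\hat C$, the inverse of $Z\mapsto\hat CZ+Z(is_jI-T)^\T$ increases the Frobenius norm by a factor of at most $1/\tau$. Let $e_t=\norm{Z_j-Z_j^*}_F$ after $t$ steps. Subtracting the equation for $Z_j^*$ from the update gives
\[
e_{t+1}\le\frac{\norm{C-\hat C}_2}{\tau}\,e_t+\frac\zeta\tau\big(e_t+\norm{Z_j^*}_F\big)\le\frac{e_t}2+\frac\zeta\tau\norm{Z_j^*}_F.
\]
So $e_J\le(2^{-J}+2\zeta/\tau)\norm{Z_j^*}_F\le3\delta^2\tau\norm{y}_2/\sqrt{2\tau}$. Multiplying by $2\ell\norm{a}_2$ bounds the resulting output error by $3\sqrt{2\tau}\,\ell\delta\norm{y}_2\le\ell\delta\norm{y}_2$.

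In the known eigenbasis of $\hat C$, an update is $d$ triangular solves. Including the changes of basis it costs $O(d^2q+dq^2)$, and $q=\tO(1/\gamma)$ by Lemma~\ref{lem:nodes}. Lemma~\ref{lem:sample} accounts for the remaining work.
\end{proof}

\subsection{Combining the reductions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For part 1, use Theorem~\ref{thm:easy} with $\delta=(\epsilon\gamma)^4$, so that $11\ell\delta\le\epsilon$. For $c\ge4$ we have $\rho_f(\delta)\le\rho_f(\epsilon')$. If $k\ge\rho_f(\epsilon')$, each product splits into four of width $k$. Otherwise $k=d$. In that case one block product with $V=I$ and accuracy $\zeta/\sqrt d$ gives $C$ to within $\zeta$, and we multiply by this estimate directly. Part 1 of Lemma~\ref{lem:pca} turns each block product into a call to $\pca$.

For part 2, use part 2 of Lemma~\ref{lem:pca}. Split each product into two of width $\lceil k/2\rceil$ and apply Theorem~\ref{thm:hard} with $\delta=\epsilon$.

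In both parts every requested accuracy is at least $(\epsilon\gamma/d)^{O(1)}$, so accuracy $\epsilon'$ suffices for large $c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
For part 1, perform the block products of Theorem~\ref{thm:easy} directly, each in $\tO(\nnz(A)+d)$ operations. For part 2, input-sparsity PCA gives input-sparsity filtering by part 1 of Theorem~\ref{thm:main} with $k=d$. Conversely, choose a member of the family with resolution $\gamma_0=(2d)^{-O(1)}$ and $\gamma_0^{-b}\ge2d$. Theorem~\ref{thm:hard}, with $\delta=\gamma_0^a$, then solves $\block(d,\zeta)$ in $\tO(\nnz(A)+\poly(d))$ operations. Part 2 of Lemma~\ref{lem:pca} gives PCA for every $k$ and every gap.
\end{proof}

\section{Approximating a filter by rational functions}\label{sec:approx}

Two lemmas remain. In Section~\ref{sub:kronecker} we obtain a well-conditioned Loewner matrix from the failure of rational approximation. In Section~\ref{sub:nodes} we move its nodes into position, proving Lemma~\ref{lem:nodes}. In Section~\ref{sub:stable} we prove Lemma~\ref{lem:stable}.

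\subsection{From rational degree to Loewner matrices}\label{sub:kronecker}

An approximate dependence among the columns of a Loewner matrix gives polynomials $p,q$ for which $fq-p$ is small. This does not make $p/q$ a good approximation, because $q$ may be small too. We use a whole family of dependences whose denominators cannot all be small at one point, and combine them by least squares.

\begin{lemma}\label{lem:kronecker}
If $k\ge1$ and $\rho_f(\delta)>2(k-1)$, then some $k\times k$ Loewner matrix $K_0$ with nodes in $X^+$ has $\sigma_{\min}(K_0)\ge\delta/(2k^2)$.
\end{lemma}

\begin{proof}
Let $v_j$ be the largest absolute determinant of a $j\times j$ Loewner matrix with nodes in $X^+$, and set $v_0=1$. The maximum exists by compactness. We claim that if $v_j>0$, there is a real rational function $r$ of degree at most $2j$ with
\begin{equation}\label{eq:claim}
\sup_{X^+}|f-r|\le2(j+1)\,v_{j+1}/v_j.
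\end{equation}

Let $G=[L(a_i,b_l)]_{i,l\le j}$ attain $v_j$. For $x,y\in X^+$ define
\[
c(y)=G^{-1}[L(a_i,y)]_{i\le j},\qquad S(x,y)=L(x,y)-\sum_{l=1}^jc_l(y)L(x,b_l).
\]
The Loewner matrix obtained by adding the row $x$ and the column $y$ to $G$ has determinant $S(x,y)\det G$. Hence $|S(x,y)|\le v_{j+1}/v_j$. Put $\pi(x)=\prod_l(x-b_l)$ and
\begin{align*}
q_y(x)&=\pi(x)-(x-y)\sum_lc_l(y)\frac{\pi(x)}{x-b_l},\\
p_y(x)&=f(y)\pi(x)-(x-y)\sum_lc_l(y)f(b_l)\frac{\pi(x)}{x-b_l}.
\end{align*}
These are real polynomials in $x$ of degree at most $j$, and
\begin{equation}\label{eq:ident}
f(x)q_y(x)-p_y(x)=\pi(x)(x-y)S(x,y),\qquad q_x(x)=\pi(x).
\end{equation}

The compact set $\{q_y:y\in X^+\}$ spans a space of some dimension $s$ with $1\le s\le j+1$. Choose $q_{y_1},\dots,q_{y_s}$ of maximal volume in this space. By Cramer's rule every $q_y$ is a combination of these with coefficients in $[-1,1]$. Taking $y=x$ and evaluating at $x$ gives
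\begin{equation}\label{eq:denominator}
|\pi(x)|\le\sum_{t=1}^s|q_{y_t}(x)|\le\sqrt s\Big(\sum_{t=1}^sq_{y_t}(x)^2\Big)^{1/2}\qquad(x\in X^+).
\end{equation}
Define
\[
r=\frac{\sum_tp_{y_t}q_{y_t}}{\sum_tq_{y_t}^2}.
\]
Its degree is at most $2j$. Let $x\in X^+$ with $\pi(x)\ne0$. Since $X^+$ has diameter at most $2$, Cauchy--Schwarz, \eqref{eq:ident} and \eqref{eq:denominator} give
\[
|f(x)-r(x)|\le\frac{\big(\sum_t(f(x)q_{y_t}(x)-p_{y_t}(x))^2\big)^{1/2}}{\big(\sum_tq_{y_t}(x)^2\big)^{1/2}}
\le\frac{2\sqrt s\,|\pi(x)|\,v_{j+1}/v_j}{|\pi(x)|/\sqrt s}=2s\,\frac{v_{j+1}}{v_j}.
\]
As $X^+$ has no isolated points, any singularity of $r$ at a zero of $\pi$ is removable, and the bound extends there by continuity. This proves \eqref{eq:claim}.

For $j\le k-1$, no rational function of degree at most $2j$ has error at most $\delta$. By induction all of $v_0,\dots,v_k$ are positive, and $v_k/v_{k-1}>\delta/(2k)$. Let $K_0$ attain $v_k$. Its cofactors are at most $v_{k-1}$ in absolute value, so every entry of $K_0^{-1}$ is at most $2k/\delta$ in absolute value. Thus $\norm{K_0^{-1}}_2\le2k^2/\delta$.
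\end{proof}

\subsection{Separating the nodes}\label{sub:nodes}

The nodes of $K_0$ may lie outside $X$, and a row node may equal a column node. We correct both defects by interpolating from two interleaved grids inside $X$.

\begin{proof}[Proof of Lemma~\ref{lem:nodes}]
Since $2(k-1)<\rho_f(\delta)$, Lemma~\ref{lem:kronecker} provides $K_0$. Let $\nu$ be the least positive integer for which
\[
e_\nu:=3(3/4)^\nu\le\delta\gamma/(192k^3),
\]
and put $h=\gamma/(64\nu)$. Let $G_0$ and $G_1$ be the sets of points of $2h\mathbb Z$ and $h+2h\mathbb Z$, respectively, whose real $h$-neighborhoods lie in $X$. Each has at most $1/h$ elements.

Given $x\in X^+$, choose $x_0\in X$ within $\gamma/2$ of $x$, and an interval in $X$ of length $\gamma/16=4\nu h$ containing $x_0$. This interval contains $\nu$ consecutive points of each of $G_0$ and $G_1$. Let $g$ be holomorphic and bounded by $1$ on $|z-x_0|\le7\gamma/8$, and interpolate $g$ at either set of $\nu$ points. The nodes are within $9\gamma/16$ of $x$ and at least $13\gamma/16$ from the boundary circle, while $x$ is at least $3\gamma/8$ from that circle. Hermite's integral formula bounds the error at $x$ by $\frac73(9/13)^\nu\le e_\nu$. The absolute values of the Lagrange weights at $x$ sum to at most
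\[
\sum_{j=0}^{\nu-1}\frac{\gamma^{\nu-1}}{(2h)^{\nu-1}j!\,(\nu-1-j)!}=\frac{(64\nu)^{\nu-1}}{(\nu-1)!}\le(64e)^\nu\le2^{8\nu}.
\]

Apply this to $L(x,y)$, using $G_0$ for $x$ and $G_1$ for $y$. If $\mathcal E_x,\mathcal E_y$ are the two error operators, the total error is $(\mathcal E_x+\mathcal E_y-\mathcal E_x\mathcal E_y)L$. By \eqref{eq:Lbound} it is at most $48e_\nu/\gamma$. Writing $K_G$ for the Loewner matrix on $G_0\times G_1$, we obtain
\[
\norm{K_0-T_0K_GT_1^\T}_2\le48ke_\nu/\gamma\le\delta/(4k^2),
\]
where the matrices of Lagrange weights satisfy $\norm{T_0}_2,\norm{T_1}_2\le\sqrt k\,2^{8\nu}$. It follows that $\sigma_k(K_G)\ge\delta/(4k^32^{16\nu})$.

We now pass to a submatrix. Let $U$ contain the top $k$ left singular vectors of $K_G$, and choose $k$ columns of $U^\T K_G$ of maximal volume. Every column is a combination of these with coefficients in $[-1,1]$, so the coefficient matrix has norm at most $\sqrt{k/h}$. The corresponding columns of $K_G$ therefore have least singular value at least $\sqrt{h/k}\,\sigma_k(K_G)$. Selecting $k$ of their rows in the same way gives a $k\times k$ submatrix $K$ with
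\[
\sigma_{\min}(K)\ge\mu:=\frac{\delta h}{4k^42^{16\nu}}.
\]
Properties 1 and 2 hold because $\mu\le h$.

Finally, $k\le1/h=64\nu/\gamma$ and $\nu=O(\log(k/(\delta\gamma)))$. Hence $k=O(\gamma^{-1}\log(1/(\delta\gamma)))$, $\nu=O(\log(1/(\delta\gamma)))$ and $\mu\ge(\delta\gamma)^{O(1)}$. The degree $\rho_f(\delta)$ is finite by Weierstrass's theorem. If it is positive, taking $k=\lceil\rho_f(\delta)/2\rceil$ gives the last assertion.
\end{proof}

\subsection{Moving the poles away from the spectrum}\label{sub:stable}

We make the approximant bounded on the real line, evaluate its harmonic extension at several heights above the line, and extrapolate to height zero.

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
\emph{Step 1: a bounded approximant.} Let $r$ have degree $\rho=\rho_f(\delta)$ and error at most $\delta$ on $X^+$. Put
\[
g(x)=\frac{r(x)}{1+\delta(r(x)^2+x^2)}.
\]
This real rational function has degree at most $2\rho+2$. On $X^+$ we have $|r|\le3/2$ and $|x|\le9/8$, so $|g-f|\le7\delta$ there. On the whole real line, the AM--GM inequality gives
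\begin{equation}\label{eq:gbound}
|g(x)|\le\frac1{2\sqrt{\delta(1+\delta x^2)}}.
\end{equation}
So $g$ has no real poles and vanishes at infinity. Let $z_1,\dots,z_q$ be its poles in the lower half-plane, with multiplicity. Then $q\le\rho+1$. Let $\phi$ be the sum of the principal parts at these poles. We have $g=2\re\phi$ on $\R$, and $2\re\phi$ is the Poisson extension of $g$ to the upper half-plane. Since $\int_\R\phi^2=0$, \eqref{eq:gbound} gives
\[
\int_\R|\phi|^2=\frac12\int_\R g^2\le\frac\pi{8\delta^{3/2}}.
\]

\emph{Step 2: an orthogonal basis.} We use the Takenaka--Malmquist functions \cite{Walsh}. Put
\[
b_j=\sqrt{-2\im z_j},\qquad B_j(z)=\prod_{l\le j}\frac{z-\bar z_l}{z-z_l},\qquad \psi_j(z)=\frac{b_jB_{j-1}(z)}{z-z_j}.
\]
Each $\psi_j$ has squared norm $2\pi$ in $L^2(\R)$. For $l<j$, the function $\psi_j\overline{\psi_l}$ extends holomorphically to the upper half-plane and decays quadratically, so its integral is zero. The $\psi_j$ are thus an orthogonal basis of the strictly proper rational functions with denominator $\prod_j(z-z_j)$. Therefore $\phi=a^\T\psi$ with $\norm{a}_2^2\le\delta^{-3/2}/16\le\delta^{-2}$.

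The identity $B_j=B_{j-1}-ib_j\psi_j$ gives $(z-z_j)\psi_j+ib_j\sum_{l<j}b_l\psi_l=b_j$. In other words $\psi(z)=R(z)b$, where $T$ is lower triangular with $T_{jj}=z_j$ and $T_{jl}=-ib_jb_l$ for $l<j$. Since $(T-T^*)/(2i)=-bb^\T/2$, every vector $v$ satisfies
\[
\im\big(v^*((x+is)I-T)v\big)=s\norm{v}_2^2+\tfrac12|b^\T v|^2.
\]
This gives $\norm{R(x+is)}_2\le1/s$. For $v=R(x+is)b$ it gives $s\norm{v}_2^2\le|b^\T v|-\frac12|b^\T v|^2\le\frac12$. Part 1 follows.

\emph{Step 3: extrapolation.} Fix $x\in X$. Let $g_0$ equal $f$ on $[x-\gamma/2,x+\gamma/2]$ and $g$ on the rest of the line, and let
\[
u(s)=\frac1\pi\int_\R\frac{s\,g_0(x+\xi)}{\xi^2+s^2}\,d\xi\qquad(s>0).
\]
Then $|u(s)-2\re\phi(x+is)|\le7\delta$. Let $\Gamma$ be the real line with $[-\gamma/2,\gamma/2]$ replaced by the upper semicircle, and interpret $g_0$ as $f$ on that arc. For $0<s<\gamma/2$ the residue theorem gives
\[
u(s)=f(x+is)+\frac1\pi\int_\Gamma\frac{s\,g_0(x+\xi)}{\xi^2+s^2}\,d\xi.
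\]
The right side is holomorphic for complex $|s|<\gamma/2$ and equals $f(x)$ at $s=0$. For $|s|\le\gamma/4$ we have $|\xi^2+s^2|\ge\frac34|\xi|^2$ on $\Gamma$. The arc then contributes at most $2/3$, and by \eqref{eq:gbound} the two rays contribute at most $2/(3\pi\sqrt\delta)$. So $|u|\le2/\sqrt\delta$ on this disc. By Cauchy's estimates, the Taylor polynomial of $u$ of degree $m-1$ has error at most $2^{2-m}/\sqrt\delta\le3\delta$ on $[0,\gamma/8]$.

Take the Chebyshev nodes $s_j=\frac\gamma8\sin^2\frac{(2j-1)\pi}{4m}\ge\tau$ of this interval, and let $w_j$ be their Lagrange weights at $0$. These do not depend on $x$. The Lebesgue constant of $m$ Chebyshev nodes is at most $1+\frac2\pi\ln m$ \cite{Rivlin}, so $\sum_j|w_j|\le\ell$. The weights reproduce the value $f(x)$ of the Taylor polynomial at $0$. Hence
\[
\Big|f(x)-2\re\sum_jw_j\phi(x+is_j)\Big|\le\ell(3\delta+7\delta),
\]
which is part 2.
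\end{proof}

\section{Examples and limitations}\label{sec:examples}

The table gives the number of components that several filters are worth. Each filter is divided by an absolute constant where Definition~\ref{def:filter} requires it, and $\delta$ is below a small absolute constant.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Filter & Resolution & $\rho_f(\delta)$\\
\hline
Ridge, $\lambda/(x+\lambda)$ with $\lambda\le1$ & $\lambda/4$ & at most $1$\\
Diffusion, $e^{-tx}$ & $\Theta(1/t)$ & $O(\log(1/\delta))$\\
Projection at threshold $1/2$ & $\gamma$ & $\Theta(\log(1/\gamma)\log(1/\delta))$\\
Projection with $m$ thresholds & $\gamma$ & between $m/2$ and $O(m\log(1/\gamma)\log(m/\delta))$\\
Oscillation, $\cos(tx)$ & $\Theta(1/t)$ & between $\lfloor t/\pi\rfloor/2$ and $O(t+\log(1/\delta))$\\
Chebyshev, $T_t(2x-1)$ & $\Theta(1/t^2)$ & between $t/2$ and $t$\\
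\hline
\end{tabular}
\end{center}

The second row follows from \cite{CMV}, and the third from Zolotarev's theorem \cite{Zolotarev}. With Theorem~\ref{thm:solves}, the third row shows that the number of shifted systems used in \cite{JS} is optimal up to a constant at this threshold, once $\epsilon$ is below a fixed power of $\gamma$. In the fourth row the filter alternates between $0$ and $1$, and the upper bound comes from summing $m$ steps. The last two upper bounds use polynomials.

The last three lower bounds share one proof. Suppose that for some constant $a$, the function $f-a$ alternates in sign at $m+1$ points of $X$, with absolute value greater than $\delta$. For any $\delta$-approximant $r$, the function $r-a$ has a zero or a pole between consecutive points. Thus $2\deg r\ge m$.

Theorem~\ref{thm:main} is an equivalence. It does not prove that PCA with $k$ components takes $\nnz(A)\cdot k$ time, and any improvement for PCA transfers to every filter of that degree. Its additive term is negligible only for tall inputs. Theorem~\ref{thm:hard} holds for all shapes, but for square matrices the shifted systems may themselves be expensive. In particular, we do not settle whether projection at a single threshold needs a polynomial dependence on $1/\gamma$ for sparse square matrices.

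\appendix

\section{Principal component analysis and block products}\label{app:pca}

\begin{proof}[Proof of Lemma~\ref{lem:pca}, part 1]
Compute $Q\in\R^{d\times k}$ with orthonormal columns whose range contains that of $V$. Put $\eta=\zeta/64$ and
\[
B=\begin{pmatrix}Q^\T/\sqrt2&0\\ \sqrt\eta A&\sqrt\eta A\end{pmatrix},\qquad
P_0=\begin{pmatrix}QQ^\T&0\\0&0\end{pmatrix},\qquad
E=\begin{pmatrix}C&C\\C&C\end{pmatrix}.
\]
Then $M=B^\T B=P_0/2+\eta E$, with $0\preceq E\preceq2I$. Its top $k$ eigenvalues lie in $[1/2,5/8]$ and the others in $[0,1/8]$, so $B$ is a valid input to $\pca$. Let $P$ project onto the top $k$ eigenvectors of $M$. From
\[
(M-I/2)(I-P)P_0=\eta(I-P)EP_0
\]
and the equality of ranks, we get $\norm{P-P_0}_2=\norm{(I-P)P_0}_2\le8\eta$.

Since $P$ commutes with $M$, we have $\frac12(P_0P-PP_0)=\eta(PE-EP)$. Replacing $P$ by $P_0$ on the right changes that side by at most $32\eta^2$ in operator norm. Multiply on the left by $(0\ \ I)$ and on the right by $\binom Q0$. With $P_{21}$ the lower left $d\times d$ block of $P$, this gives
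\[
\norm{P_{21}Q/(2\eta)-CQ}_2\le32\eta.
\]
If the call returns $\binom{Q_1}{Q_2}$, output $Q_2(Q_1^\T V)/(2\eta)$. As $V=QQ^\T V$, the error is at most $\big(32\eta+\zeta^2/(128\eta)\big)\norm{V}_F=\zeta\norm{V}_F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pca}, part 2]
We use Stewart's iteration for invariant subspaces \cite{Stewart}. Obtain $\hat C$ from Lemma~\ref{lem:sample} so that $\Delta=C-\hat C$ has norm at most $\gamma/20$. Work in its eigenbasis, where $\hat C=\diag(\Lambda_1,\Lambda_2)$ and $\Lambda_1$ holds the top $k$ eigenvalues. The two blocks are separated by at least $0.9\gamma$. The map $\mathcal L(Z)=Z\Lambda_1-\Lambda_2Z$ is inverted entrywise, and the formula $\mathcal L^{-1}(Y)=\int_0^\infty e^{t\Lambda_2}Ye^{-t\Lambda_1}dt$ shows that $\norm{\mathcal L^{-1}(Y)}_2\le\norm{Y}_2/(0.9\gamma)$.

The range of $\binom IZ$ is $C$-invariant exactly when $Z$ is a fixed point of
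\[
\Phi(Z)=\mathcal L^{-1}\left((-Z\ \ I)\,\Delta\binom IZ\right).
\]
On the ball $\norm{Z}_2\le1$ we have $\norm{\Phi(Z)}_2\le1/9$, and $\Phi$ has Lipschitz constant at most $2\sqrt2/18\le1/6$. It therefore has a unique fixed point $Z_*$ in the ball. On the corresponding subspace, $C$ acts as $\Lambda_1+(I\ \ 0)\Delta\binom I{Z_*}$. By the Bauer--Fike theorem its eigenvalues there are at least $\lambda_k-(1+\sqrt2)\gamma/20>\lambda_{k+1}$. So this subspace is the range of $P_k$.

An evaluation of $\Phi$ takes one block product and $O(d^2k)$ operations. With accuracy $\zeta=\epsilon\gamma/(12\sqrt k)$, its error is at most $\sqrt2\,\zeta\sqrt{2k}/(0.9\gamma)\le\epsilon/4$. Starting from zero, the iterates stay in the ball, and after $t$ steps
\[
\norm{Z-Z_*}_2\le6^{-t}+\tfrac65\cdot\tfrac\epsilon4.
\]
This is at most $\epsilon$ for some $t=O(\log(1/\epsilon))$. The orthogonal projectors onto the ranges of $\binom IZ$ and $\binom I{Z_*}$ differ by at most $\norm{Z-Z_*}_2$. We return an orthonormal basis of the former range, in the original coordinates.
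\end{proof}

\end{document}
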